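# A short proof of the positive part formula for L² density estimation under linear constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the L² projection of a function $f$ on the non-negative functions satisfying $\int gf_i=d_i$. Musso and Oudjane showed that the projection is $(f-\sum_i\alpha_if_i)^+$ whenever this function meets the constraints. For a mass constraint and one non-negative constraint function, with $0\le d_i\le\int f^+f_i<\infty$, they also gave an interval criterion for the existence of non-negative multipliers $\alpha_i$. We give short, self-contained proofs of both results. The formula follows from one pointwise inequality. The criterion follows from a second one and from minimizing a function on a quadrant. At one endpoint, $d_2=0$, the published criterion is false in general. There we determine the projection and the exact condition for multipliers to exist.

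## 1. INTRODUCTION

A kernel estimate built from a signed kernel may take negative values, and it need not respect a known support or mean. One remedy is to replace it by the nearest admissible density. Corrections for positivity and total mass were studied in [2], [3] and [4]. Musso and Oudjane [1] allow several linear constraints. Their main result has two parts: a formula for the projection, valid when suitable multipliers exist [1, Proposition 3.2], and a criterion for their existence with two constraints [1, Proposition 3.3].

Most of the work in [1] goes into the criterion. The mass equation is solved for one multiplier in terms of the other, and the second constraint is followed along the resulting curve. This is done in two cases, and it requires continuity along the curve and a limit at infinity. Necessity rests on a monotonicity property, which is sketched using the implicit function theorem and the Cauchy–Schwarz inequality. We know of no other proof of this criterion.

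The proof below constructs no curve. Both multipliers are obtained at once, in both cases, as a minimum point of a function on a quadrant. The two bounds of the criterion then rule out the two ways in which this point could miss a constraint. Monotonicity takes one line. We use only elementary calculus and dominated convergence. The constraint set need not be closed, and $f$ need not be bounded when the prescribed mass is positive.

The ingredients are classical. The function we minimize is, up to sign and a constant, the Lagrange dual familiar from constrained approximation [5], [6]. Inequality (3) is the quadratic case of the Pythagorean inequality of Csiszár and Matúš [7, Lemma 2.8], and we claim no novelty for it. Inequality (8) expresses the firm nonexpansiveness of the positive part [8]. The general duality theorems of [6] and [7] are not used. Our contribution is the short derivation of the criterion, together with the correction of its endpoint.

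## 2. GENERAL FRAMEWORK

Let $f\in L^2(\mathbb R^k)$, let $f_1,\dots,f_n$ be real-valued measurable functions, and let $d\in\mathbb R^n$. Relations between functions hold almost everywhere, and $\|\cdot\|$ is the $L^2$ norm. The constraint set is

$$S=\Big\{g\in L^2 \;\Big|\; g\ge0,\ gf_i\in L^1 \text{ and } \int gf_i=d_i \text{ for } i=1,\dots,n\Big\}.$$

We call $g^*$ *the projection* of $f$ on $S$ if it is the unique minimizer of $\|f-g\|$ over $S$. For $\alpha\in\mathbb R^n$, put

$$h_\alpha=\sum_{i=1}^n\alpha_if_i,\qquad g_\alpha=(f-h_\alpha)^+,\qquad m_i(\alpha)=\int g_\alpha f_i . \tag{1}$$

The equation $m(\alpha)=d$ means that each $g_\alpha f_i$ is integrable, with integral $d_i$.

## 3. CHARACTERIZATION OF THE SOLUTION

The first subsection shows that any solution of $m(\alpha)=d$ gives the projection. The second proves the criterion for two constraints. The last treats the endpoint at which the statement of [1] needs correction.

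### 3.1 The general case

The following statement contains [1, Proposition 3.2].

**Proposition 3.1.** *If $m(\alpha)=d$ for some $\alpha\in\mathbb R^n$, then $g_\alpha\in S$ and*

$$\|f-g_\alpha\|^2+\|g-g_\alpha\|^2\le\|f-g\|^2\qquad\text{for all } g\in S. \tag{2}$$

*In particular, $g_\alpha$ is the projection of $f$ on $S$.*

PROOF For every function $g\ge0$ we have, pointwise,

$$(f-g_\alpha)^2+(g-g_\alpha)^2\le(f-g)^2+2h_\alpha(g-g_\alpha), \tag{3}$$

because the right side minus the left side is $2(g-g_\alpha)(g_\alpha-f+h_\alpha)=2g\,(h_\alpha-f)^+$. For $g=0$ the right side is integrable, so $g_\alpha\in L^2$ and hence $g_\alpha\in S$. For $g\in S$ the last term of (3) has integral zero, which gives (2). ∎

If the $f_i$ are linearly independent on $\{g_\alpha>0\}$, then $\alpha$ is unique as well, since $h_\alpha=f-g_\alpha$ on that set.

### 3.2 Existence of multipliers with two linear constraints

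From now on $n=2$, $f_1=1$ and $f_2\ge0$. We assume

$$0\le d_i\le\int f^+f_i<\infty\quad(i=1,2),\qquad\text{and } d_1>0 \text{ or } f \text{ is bounded}. \tag{4}$$

Write $Q=[0,\infty)^2$ and $Z=\{f_2=0\}$. On $Q$ we have $0\le g_\alpha\le f^+$, so $m_1$ and $m_2$ are continuous by dominated convergence. They are non-increasing in each variable. With the convention $\min\emptyset=\infty$, set

$$
\begin{aligned}
a&=\min\{t\ge0 \mid m_1(t,0)=d_1\},\\
b&=\min\{t\ge0 \mid m_1(0,t)=d_1\},\\
c&=\min\{t\ge0 \mid \textstyle\int_Z(f-t)^+\le d_1\}.
\end{aligned}\tag{5}
$$

Then $c\le a<\infty$, since $m_1(t,0)$ starts at $\int f^+\ge d_1$, tends to $0$, and reaches $0$ if $f$ is bounded. The two bounds of the criterion are

$$U=m_2(a,0),\qquad L=\begin{cases}m_2(0,b)&\text{if } b<\infty\quad\text{(Case 1)},\\ 0&\text{if } b=\infty\quad\text{(Case 2)}.\end{cases} \tag{6}$$

These cases correspond to those of [1, Proposition 3.3]. Indeed, $m_1(0,t)$ decreases to $\int_Zf^+$, so $b$ is finite if $\int_Zf^+<d_1$ and infinite if $\int_Zf^+>d_1$. When $\int_Zf^+=d_1$, the statement in [1] presupposes that $b$ is finite. We allow either possibility.

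**Proposition 3.2.** *Assume (4), and in Case 2 assume $d_2>0$. Then $m(\alpha)=d$ has a solution $\alpha\in Q$ if and only if*

$$L\le d_2\le U. \tag{7}$$

*When (7) holds, $(f-\alpha_1-\alpha_2f_2)^+$ is the projection of $f$ on $S$, and the solution can be chosen with $c\le\alpha_1\le a$ and $\alpha_2\le b$.*

PROOF Let $\alpha,\beta\in Q$ satisfy $m_1(\alpha)=m_1(\beta)$. Integrating $(u^+-v^+)^2\le(u-v)(u^+-v^+)$ with $u=f-h_\alpha$ and $v=f-h_\beta$ gives

$$\|g_\alpha-g_\beta\|^2\le(\beta_2-\alpha_2)\big(m_2(\alpha)-m_2(\beta)\big). \tag{8}$$

In particular $g_\alpha=g_\beta$ when $\alpha_2=\beta_2$. Therefore

$$m_1(\alpha)=m_1(\beta)\ \text{ and }\ \alpha_2\le\beta_2\quad\Longrightarrow\quad m_2(\alpha)\ge m_2(\beta). \tag{9}$$

*Necessity.* Let $\alpha\in Q$ solve $m(\alpha)=d$. If $\alpha_1>a$, then $g_\alpha\le g_{(a,0)}$ and both functions have integral $d_1$. They are thus equal, and we may replace $\alpha$ by $(a,0)$. Likewise, if $\alpha_2>b$, we may replace $\alpha$ by $(0,b)$. So we can assume $\alpha_1\le a$ and $\alpha_2\le b$. Also $\alpha_1\ge c$, because $\int_Z(f-\alpha_1)^+\le m_1(\alpha)=d_1$.

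By (9), comparison with $(a,0)$ gives $d_2\le U$. If $b<\infty$, comparison with $(0,b)$ gives $d_2\ge L$. Otherwise $L=0\le d_2$.

*Sufficiency.* If $d_2=L$, we are in Case 1 and $(0,b)$ is a solution. Suppose then that $L<d_2\le U$. We have $d_2>0$, and also $d_1=\int g_{(a,0)}>0$ since $U>0$. Consider on $Q$ the continuous function

$$\Phi(\alpha)=\tfrac12\|g_\alpha\|^2+\alpha_1d_1+\alpha_2d_2 .$$

It tends to infinity with $|\alpha|$, so it attains its minimum at some $\alpha\in Q$. The derivative of $\frac12g_\alpha^2$ with respect to $\alpha_i$ is $-g_\alpha f_i$, which is dominated by $f^+f_i\in L^1$. Hence $\partial_i\Phi=d_i-m_i$, with one-sided derivatives on the boundary of $Q$. At the minimum point,

$$m_i(\alpha)\le d_i,\quad\text{with equality if }\alpha_i>0\qquad(i=1,2). \tag{10}$$

Neither inequality can be strict.

- Suppose $m_1(\alpha)<d_1$. Then $\alpha_1=0$, and $m_1(0,\alpha_2)<d_1\le m_1(0,0)$ gives $b<\alpha_2$ by continuity. So $\alpha_2>0$, and (10) yields $d_2=m_2(0,\alpha_2)\le m_2(0,b)=L$, a contradiction. Hence $m_1(\alpha)=d_1$.
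- Suppose $m_2(\alpha)<d_2$. Then $\alpha_2=0$, and (9) with $\beta=(a,0)$ yields $m_2(\alpha)\ge U\ge d_2$, a contradiction.

Thus $m(\alpha)=d$, and $g_\alpha$ is the projection by Proposition 3.1. ∎

### 3.3 The remaining endpoint

Only Case 2 with $d_2=0$ is left. The criterion of [1] includes this value, but multipliers need not exist there, as Section 4.1 shows. The exact statement is the following.

**Proposition 3.3.** *Assume (4), $b=\infty$ and $d_2=0$. Then the projection of $f$ on $S$ is $g^*=(f-c)^+\mathbf 1_Z$. If $d_1=0$, then $(a,0)$ solves $m(\alpha)=d$. If $d_1>0$, this equation has a solution in $Q$ if and only if*

$$f\le c+tf_2\ \text{ outside } Z,\quad\text{for some } t\in[0,\infty), \tag{11}$$

*and $(c,t)$ is then a solution.*

PROOF Since $b=\infty$, we have $\int_Zf^+\ge d_1$, so $\int_Z(f-c)^+=d_1$ by continuity. Thus $g^*=(f\mathbf 1_Z-c)^+$ meets both constraints. By Proposition 3.1 it is the projection of $f\mathbf 1_Z$ on $S$. Every $g\in S$ vanishes outside $Z$, so $\|f-g\|^2-\|f\mathbf 1_Z-g\|^2$ is constant on $S$. Hence $g^*$ is also the projection of $f$.

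If $d_1=0$, then $g_{(a,0)}=0$ meets the constraints. Let $d_1>0$. By Proposition 3.1, $m(\alpha)=d$ is equivalent to $g_\alpha=g^*$. On $Z$ this equality means $\alpha_1=c$, because $g^*\neq0$. Outside $Z$ it then means $f\le c+\alpha_2f_2$. ∎

## 4. EXAMPLES

### 4.1 Application to a support constraint

On the real line, take $f=2\cdot\mathbf 1_{[-1,1]}$, $f_2(x)=\operatorname{dist}(x,[-1,0])$ and $d=(1,0)$. Then $S$ is the closed set of $L^2$ densities supported in $Z=[-1,0]$. Since $\int_Zf^+=2>d_1$, all the conditions of [1, Proposition 3.3, Case 2] hold.

Here $c=1$ and the projection is $\mathbf 1_{[-1,0]}$. Condition (11) would require $2\le1+tx$ for almost every $x\in(0,1)$, which fails for every real $t$. So there are no multipliers, and the assumption $d_2>0$ in Case 2 of Proposition 3.2 cannot be removed.

The same obstruction remains if $f_1$ and $f_2$ are multiplied by $\mathbf 1_{[-1,1]}$, which makes them linearly independent elements of $L^2$. The constraints still force $\alpha_1=1$ and $(1-\alpha_2x)^+=0$ on $(0,1)$. Thus the preliminary statement [1, Proposition 3.1] on $L^2$ constraints, which we have not used, needs a constraint qualification such as those of [6] and [7].

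### 4.2 Application to a mean constraint

Take $f=2\cdot\mathbf 1_{[0,1]}$, $f_2(x)=|x|$ and $d=(1,\mu)$ with $0\le\mu\le1$. Then $a=1$, $b=2$, $L=1/3$ and $U=1/2$. Non-negative multipliers therefore exist exactly when $1/3\le\mu\le1/2$. In this range they are

$$\alpha_1=6\mu-2,\qquad\alpha_2=6-12\mu,$$

and the projection is the density $(2-\alpha_1-\alpha_2x)\mathbf 1_{[0,1]}(x)$, whose mean is $\mu$. At each end of the interval, one multiplier vanishes.

## 5. CONCLUSION

When a positive part $g_\alpha$ meets the constraints, its optimality is the integral of inequality (3). For two constraints satisfying (4), the interval criterion is necessary by (8) and sufficient by the first-order conditions (10). The one exception is the endpoint settled in Proposition 3.3. When $L<d_2\le U$, the proof also shows how to find the multipliers: any minimum point of the convex function $\Phi$ on the quadrant will do.

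## REFERENCES

[1] C. Musso and N. Oudjane, "L²-density estimation under constraints," *Proc. EUSIPCO*, 2007. (The copy consulted lacks its heading; the authors, title and venue are given from memory.)

[2] L. Gajek, "On improving density estimators which are not bona fide functions," *Ann. Statist.*, vol. 14, pp. 1612–1618, 1986.

[3] I. K. Glad, N. L. Hjort and N. G. Ushakov, "Correction of density estimators that are not densities," *Scand. J. Statist.*, vol. 30, pp. 415–427, 2003.

[4] R. A. Vandermeulen and C. D. Scott, "Robust kernel density estimation by scaling and projection in Hilbert space," *Proc. NIPS*, 2014, arXiv:1411.4378.

[5] C. A. Micchelli, P. W. Smith, J. Swetits and J. D. Ward, "Constrained $L_p$ approximation," *Constr. Approx.*, vol. 1, pp. 93–102, 1985.

[6] J. M. Borwein and A. S. Lewis, "Partially finite convex programming, Part II: Explicit lattice models," *Math. Programming*, vol. 57, pp. 49–83, 1992.

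[7] I. Csiszár and F. Matúš, "Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities," *Kybernetika*, vol. 48, 2012, arXiv:1202.0666.

[8] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.
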